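# A Critical Link Lifetime for Community Detection in Partial Correlation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long a panel of $n$ time series must be observed to find its communities when the links of the hidden network come and go. We use the Gaussian stochastic block partial correlation model with two equal communities and average degree between $(\log n)^8$ and $n^{o(1)}$. Links have partial correlation about $\rho$ and mean lifetime $\tau$, where $\tau\rho^2/2\to x<\infty$. The necessary and sufficient sample size is $n^{\gamma+o(1)}$. If links have independent geometric lifetimes, then $\gamma=\min\{1,1/x\}$. If the whole network is redrawn at geometric times, then $\gamma$ is the largest number in $(0,1]$ with $\gamma(1+\gamma)x\le1$. If it is redrawn on a fixed schedule, then $\gamma=1$. A spectral algorithm tuned with the model parameters attains the sublinear sample sizes, although no procedure can locate a non-vanishing share of the links.

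## 1 Introduction

Partial correlation networks describe which series in a large panel depend directly on one another. The links are rarely observed, and the object of interest is often a coarser one: a partition of the series into groups that are densely linked internally.

Brownlees, Guðmundsson and Lugosi (2022), henceforth BGL, formalise this problem. In their model the precision matrix of the panel is built from the Laplacian of a latent stochastic block model. Their Blockbuster algorithm clusters the leading eigenvectors of the sample covariance matrix and never estimates the network. Its consistency is established when the number of observations $T$ is much larger than the number of series $n$.

BGL draw the graph once. Economic links such as loans or supply contracts, however, tend to be shorter-lived than the sectors and regions that generate them. In this work the communities stay fixed and the links turn over. At every date the panel follows the model of BGL. We ask how the required sample size depends on the mean lifetime $\tau$ of a link.

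We treat Gaussian panels with two equal communities, unweighted links and average degree between $(\log n)^8$ and $n^{o(1)}$. Let $\rho$ be the typical partial correlation on a link, let $\tau_c=2/\rho^2$, and suppose $\tau/\tau_c\to x<\infty$. Over its entire life a typical link then produces a bounded $t$-statistic, while standing out among all pairs takes one of order $\sqrt{\log n}$. One might expect so little persistence to affect constants only. In fact it can change the exponent. The sample size is $n^{\gamma+o(1)}$, with $\gamma$ given in Table 1.

**Table 1: The sample size exponent**

| Turnover | $\gamma$ | $\gamma<1$ when | $\gamma$ at $x=2$ |
|---|---|---|---|
| Scheduled: the network is redrawn every $\tau$ dates | $1$ | never | $1$ |
| Asynchronous: links expire independently | $\min\{1,1/x\}$ | $x>1$ | $0.5$ |
| Synchronous: the network is redrawn at geometric times | $\min\{1,(\sqrt{1+4/x}-1)/2\}$ | $x>1/2$ | $0.37$ |

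Below the critical lifetime no procedure beats chance with $T=o(n)$, so Blockbuster's sample size has the optimal order. Above it, the rare links that last about $\log n$ times longer than average carry enough information to identify every label from polynomially fewer observations. We give an algorithm, Stakeout, that uses them. The last two rows of Table 1 share the same distribution of lifetimes, so it also matters whether links expire together. In all three cases the network itself cannot be recovered.

Three lines of research are close to this one. The first is community detection from series on an unobserved graph. Schaub, Segarra and Wai (2019) and Roddenberry, Schaub, Wai and Segarra (2020) draw an independent graph for every observation, which is the analogue of $\tau=1$. Martin, Agterberg, Cucuringu, Luati and Sanna Passino (2026) treat network autoregressions. Like BGL, these papers cluster eigenvectors of the sample covariance matrix, and in our model the leading ones are asymptotically orthogonal to the labels when $T=o(n)$. The second is dynamic block models with observed links (Ghasemian, Zhang, Clauset, Moore and Peel, 2016). There, Barucca, Lillo, Mazzarisi and Tantari (2017) find that link persistence hinders inference from a snapshot. The third is the detection of sparse mixtures (Ingster, 1997; Donoho and Jin, 2004), including signals whose support moves over time (Castro and Tánczos, 2019). From Ingster and from Donoho and Jin we borrow the truncation of likelihood ratios and the idea of setting a threshold above the signal. To our knowledge the critical lifetime and the exponents in Table 1 are new.

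Section 2 presents the model, the algorithm and the results. Section 3 concludes. All proofs are in Appendix A.

## 2 Methodology

Let $n$ be even. The label vector $z\in\{-1,1\}^n$ is uniform subject to $\sum_i z_i=0$. A *spell* is a pair of distinct vertices together with a finite interval $I\subset\mathbb Z$ of dates.

**Definition 1 (Block Model with Turnover).** Let $d>0$, $\lambda\in(0,1)$ and let $\tau\ge1$ be an integer. Given $z$ and weights $w(I)$, the numbers of spells $(\{i,j\},I)$ are independent Poisson variables with means
$$\frac dn\,(1+\lambda z_iz_j)\,w(I).\tag{1}$$
The graph at date $t$ has edge set $\mathcal E_t$, made of the pairs that have a spell containing $t$. The weights take one of three forms.

- *Scheduled:* $w(I)=1$ if $I=\{k\tau+1,\dots,(k+1)\tau\}$ for an integer $k$, and $w(I)=0$ otherwise.
- *Asynchronous:* $w(I)=\tau^{-2}(1-1/\tau)^{|I|-1}$.
- *Synchronous:* each date starts a new regime with probability $1/\tau$, independently of the other dates and of $z$. Then $w(I)=1$ if $I$ is a regime, and $w(I)=0$ otherwise.

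In every case $\sum_{I\ni t}w(I)=1$. The graph at each date is therefore a stochastic block model with edge probabilities $1-\exp\{-(1\pm\lambda)d/n\}$. Spells have mean length $\tau$. The asynchronous weights are the expectations of the synchronous ones.

Let $A_t$ and $D_t$ be the adjacency and degree matrices at date $t$. Put $M_t=D_t^{-1/2}A_tD_t^{-1/2}$, with zero rows at isolated vertices, so that $\mathbf I-M_t$ is the normalised Laplacian.

**Definition 2 (Partial Correlation Model with Turnover).** Given the labels, weights and spells, the vectors $Y_t\in\mathbb R^n$ are independent centred Gaussians with precision matrices
$$K_t=\frac1{\sigma^2}\mathbf I+\frac{\phi}{\sigma^2}(\mathbf I-M_t),\qquad \sigma^2,\phi>0.$$

Only $Y_1,\dots,Y_T$ are observed. In particular the regime dates are not. Define
$$\beta=\frac{\phi}{1+\phi},\qquad \rho=\frac\beta d,\qquad \tau_c=\frac2{\rho^2}.$$
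The fraction of vertices misclustered by $\hat z\in\{-1,1\}^n$ is $\operatorname{err}(\hat z)=\frac12(1-|\hat z'z|/n)$. Guessing gives $1/2$ in the limit.

### 2.1 The Stakeout Algorithm

The algorithm applies when $\gamma<1$. It scans short windows for unusually large correlations and clusters the graph of these alarms. For a tuning constant $0<\eta<(1-\gamma)/5$, set
$$r=\frac{1+3\eta}{1+\gamma}\ \text{ (asynchronous)},\qquad r=\frac{1+3\eta}{1+2\gamma}\ \text{ (synchronous)},$$
and let $y=r(1+\gamma)^2$ and $N_0=n^{2-y+2\eta}$.

**Algorithm 1 (Stakeout).**

INPUT: The sample and $\rho,\tau,\gamma,r,\eta$.

PROCEDURE:

1. Cut the sample into windows of $s=\lceil r\tau_c\log n\rceil$ dates, separated by gaps of $\lceil\tau\log^2n\rceil$ dates.
2. In each window, raise an alarm for every pair whose uncentred sample correlation is at least $(1+\gamma)\rho$.
3. For each window, let $B$ be the adjacency matrix of its alarms if there are at least $N_0$ of them, and let $B=0$ otherwise.
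4. Sum $B$ over the first half of the windows. Let $\tilde z$ hold the signs of the eigenvector for the second largest eigenvalue.
5. Sum $B$ over the remaining windows, multiply the sum by $\tilde z$, and take signs.

OUTPUT: The resulting vector $\hat z$.

Under synchronous turnover, step 3 selects the windows that lie mostly within one regime. Step 5 is the usual clean-up by majority vote (Abbe, Bandeira and Hall, 2016).

### 2.2 Theory

Limits are taken as $n\to\infty$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. Constants $C,c>0$ do not depend on $n$ and may change from line to line.

**Assumption 1.** (i) $\lambda$, $\phi$ and $\sigma^2$ are fixed. (ii) $(\log n)^8\le d\le n^{o(1)}$. (iii) $\tau/\tau_c\to x\in[0,\infty)$.

The exponent $\gamma$ is that of Table 1, with $\gamma=1$ at $x=0$. We first show that the expected alarm matrix has the block structure of the network.

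**Lemma 1.** *Suppose Assumption 1 holds and $\gamma<1$. Let $B$ be the matrix of one window. There is a number $\pi_*\ge n^{-1-(1+3\eta)\gamma-o(1)}$ such that, uniformly in $i\ne j$,*
$$E[B_{ij}\mid z]=\pi_*\,(1+\lambda z_iz_j+o(1)).$$
*Outside an event of negligible probability, every row sum of $B$ is at most $\Delta=ds\log n=n^{o(1)}$.*

**Theorem 1 (Recovery).** *Suppose Assumption 1 holds.*

*(i) If $T/n\to\infty$, Blockbuster with two clusters has $\operatorname{err}\to0$ in probability.*

*(ii) If $\gamma<1$, $0<\eta<(1-\gamma)/5$ and $T\ge n^{\gamma+4\eta}$, then Stakeout, run on the first $\lceil n^{\gamma+4\eta}\rceil$ observations, returns $z$ or $-z$ with probability tending to one.*

For the converse we measure how much the data say about one label. Fix $z$ and two vertices $i,i'$ with opposite labels. Let $V^\circ$ contain the other vertices, so that $\sum_{j\in V^\circ}z_j=0$. For pairs joining $i$ or $i'$ to $V^\circ$, replace $z_i$ and $z_{i'}$ in (1) by parameters $\theta,\theta'\in[-1,1]$. Under synchronous turnover, condition on the regimes.

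The *slot* $I$ consists of the spells $(\{i,j\},I)$ with $j\in V^\circ$. Its score for $\theta$ is
$$S_I=\sum_{\text{spells }(\{i,j\},I)\text{ in the slot}}\frac{\lambda z_j}{1+\lambda\theta z_j},$$
which has mean zero. Define
$$m_I=E\big[S_I\mid (Y_t)_{t\in\mathbb Z},\ \text{all spells outside the slot}\big],\qquad \mathcal J(I)=E\,m_I^2 .$$
Thus $\mathcal J(I)$ is the Fisher information that the slot supplies to an observer who knows the rest of the network.

**Lemma 2.** *Suppose Assumption 1 holds and fix $q\in(1,2]$. Uniformly in $\theta,\theta'$ and in intervals of length $s\le10\tau\log n$, and up to a negligible additive term,*
$$\mathcal J(I)\le C\big(\rho^2s+d\,1\{q<2\}\big)\,(d\,w(I))^q\,n^{1-q}\exp\Big\{(1+o(1))\frac{q(q-1)s}{\tau_c}\Big\}.$$

**Theorem 2 (Impossibility).** *Suppose Assumption 1 holds. Every estimator, even one that knows all the parameters, has $\operatorname{err}\to1/2$ in probability in each of the following cases.*

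*(i) $T\le n^{\gamma-\varepsilon}$ for a fixed $\varepsilon>0$.*

*(ii) $T=o(n)$, and turnover is scheduled, or asynchronous with $x<1$, or synchronous with $x<1/2$.*

Theorems 1 and 2 together establish Table 1. The last result shows that the gain over Blockbuster does not come from estimating the network, which has about $nd/2$ links at each date.

**Theorem 3 (Hidden Network).** *Suppose Assumption 1 holds, and let $T$ and the date $t$ be arbitrary. Let $\hat{\mathcal E}$ be any set of pairs computed from $Y_1,\dots,Y_T$ and $z$. If $E|\hat{\mathcal E}|=o(n^2)$, then $E|\hat{\mathcal E}\cap\mathcal E_t|=o(nd)$.*

### 2.3 Discussion

The exponents have a short informal explanation. The likelihood ratio of a link of length $s$ has $q$-th moment about $e^{q(q-1)s/\tau_c}$, and a link lasts that long with probability about $e^{-s/\tau}$. Averaging over its $n$ possible endpoints contributes the factor $n^{1-q}$ in Lemma 2. The best choice is the largest $q=1+\gamma\le2$ for which long links do not dominate.

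Under asynchronous turnover the observer does not know whether a long link exists. Its probability multiplies the likelihood ratio and is raised to the power $q$, which gives $\gamma x\le1$. Under synchronous turnover a long regime shows up in the panel as a whole. Its probability enters only once, which gives $\gamma(1+\gamma)x\le1$. Moment conditions of this type also govern the tails of random recursions (Kesten, 1973).

The eigenvectors used by Blockbuster do not benefit from persistence. Suppose $T\to\infty$ and $T=o(n)$. With high probability the sample covariance $\hat\Sigma$ has trace at least $cn$, norm at most $Cn/T$ and rank at most $T$. Its second eigenvalue is then at least $cn/T$. Since $E\,z'\hat\Sigma z\le Cn$, each of the two leading unit eigenvectors $u$ satisfies $(u'z)^2/n=O_P(T/n)$.

The results have limits. At and above the critical lifetime we determine the sample size only up to a factor $n^{o(1)}$. We do not cover the edge weights, degree corrections, common factors or general mixing processes of BGL. The analysis is asymptotic, and we make no claim about finite-sample performance.

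## 3 Conclusion

When the links of a partial correlation network turn over at random times, community detection has a critical link lifetime. In the two-community Gaussian model it equals $2/\rho^2$ if links expire independently and $1/\rho^2$ if they expire together. Below it, clustering the sample covariance matrix uses the optimal order of observations. Above it, a vanishing share of long-lived links determines the communities from $n^{\gamma+o(1)}$ observations with $\gamma<1$, and this exponent cannot be improved.

## A Proofs of Main Results

Rescale the data so that $K_t=\mathbf I-\beta M_t$. Its spectrum lies in $[1-\beta,1+\beta]$. Write $\Sigma_t=K_t^{-1}$. All windows, and all intervals in Lemma 2, have length $O(d^2\log n)=n^{o(1)}$.

For a Poisson configuration $\omega$ with means $\nu_u$, the Mecke formula states that $E\sum_{u\in\omega}h(u,\omega)=\sum_u\nu_uE\,h(u,\omega+u)$ (Last and Penrose, 2018). We also use the Efron–Stein and Gaussian Poincaré inequalities (Boucheron, Lugosi and Massart, 2013).

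Call a date *regular* if every degree is within $\sqrt d\log n$ of $d$, every vertex has at most $2d$ running spells, and any two vertices have at most $\log n$ common neighbours.

**Lemma A1.** *Given $z$ and the weights, a date is irregular with negligible probability, also in the model with $\theta,\theta'$. At a regular date, uniformly in $u,v$,*
$$\Sigma_{uv}=(1+\beta^2/d)\big(1\{u=v\}+\rho A_{uv}\big)+O(d^{-3/2}\log n).$$

*Proof.* Degrees and spell counts have mean $d+o(1)$, and numbers of common neighbours have mean at most $4d^2/n$. Chernoff bounds give the first claim.

At a regular date, $M_{uv}=A_{uv}/d$ and $(M^2)_{uu}=1/d$ up to $O(d^{-3/2}\log n)$. The off-diagonal entries of $M^2$ are $O(d^{-2}\log n)$. Every power of $M$ has row sums at most $(d_{\max}/d_{\min})^{1/2}\le2$. Hence all entries of $M^3$, and of all higher powers, are $O(d^{-2}\log n)$. Now expand $\Sigma=\sum_k\beta^kM^k$. ∎

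**Lemma A2.** *Let $Q=N(0,K^{-1})$, $P=N(0,(K-\Xi)^{-1})$ and $b=\|K^{-1/2}\Xi K^{-1/2}\|_F$.*

*(i) If $p\ge1$ and $pb\le1/2$, then $\log E_Q(dP/dQ)^p=p(p-1)b^2/4+O(p^3b^3)$. The law proportional to $(dP/dQ)^p\,dQ$ is $N(0,(K-p\Xi)^{-1})$.*

*(ii) Let $P,Q$ be products of such laws with $\sum_tb_t^2=o(\log^{-4}n)$. Then $dP/dQ=1+o(1)$ outside an event that is negligible under both.*

*Proof.* Put $X=K^{-1/2}\Xi K^{-1/2}$. The Gaussian integral equals $\det(\mathbf I-X)^{p/2}\det(\mathbf I-pX)^{-1/2}$. Its logarithm is $\sum_{k\ge2}(p^k-p)\operatorname{tr}X^k/(2k)$, which gives (i).

For (ii), take $p=\log^2n$ and $u=(\log n)^{-1/2}$. Then $P(dP/dQ>e^u)\le e^{-(p-1)u}E_Q(dP/dQ)^p$ is negligible, and the $Q$-probability of this event is smaller. Exchanging $P$ and $Q$ handles the other tail. ∎

### Proof of Lemma 1

Condition on $z$ and fix a window $W$. An alarm is *true* if its pair is linked at some date of $W$, and *false* otherwise. Let $Z_1$ and $Z_0$ count the true and false alarms before step 3. The choice of $r$ and $\eta$ gives
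$$y>1,\qquad 2-y+\eta>0,\qquad r(1/x+\gamma^2)=(1+3\eta)\gamma<1.\tag{2}$$

*Step 1: a benchmark.* Take $s$ independent Gaussian pairs with unit variances. Let a fraction $f$ of them have correlation $\rho$ and the rest correlation zero. Let $\pi(f)$ be the probability of an alarm.

The sample variances are $1+o(1)$ outside a negligible event. The sum of the products has independent, uniformly subexponential terms, mean $fs\rho$ and variance $(1+o(1))s$. The required deviation is of order $\sqrt{s\log n}$, and $s\ge(\log n)^{16}$ for large $n$. Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives, uniformly in $f\in[0,1]$,
$$\pi(f)=n^{-r(1+\gamma-f)^2+o(1)}.\tag{3}$$

Now condition on spells for which all dates of $W$ are regular, and fix boundedly many series. Compare their law with the one in which the covariance at each date is the corresponding submatrix of $(1+\beta^2/d)(\mathbf I+\rho A_t)$. By Lemma A1, $\sum_tb_t^2=O(\log^3n/d)$, so Lemma A2(ii) applies. Alarms do not depend on scale. Their joint probabilities may therefore be computed with covariances $\mathbf I+\rho A_t$, up to a factor $1+o(1)$ and a negligible term.

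*Step 2: true alarms.* The weights of the intervals meeting $W$ sum to at most $s$. A given pair thus has two or more spells meeting $W$ with probability at most $n^{-2+o(1)}$. Define
$$\pi_*=\frac dn\sum_{I\cap W\ne\emptyset}E[w(I)]\,\pi\big(|I\cap W|/s\big).$$
We have $\sum_{I\supseteq W}E\,w(I)=(1-1/\tau)^{s-1}=n^{-r/x+o(1)}$. By (2) and (3),
$$n^2\pi_*\ge n^{1-(1+3\eta)\gamma-o(1)}.\tag{4}$$
Multiple spells therefore contribute $o(\pi_*)$, and the pair $\{i,j\}$ has a true alarm with probability $\pi_*(1+\lambda z_iz_j+o(1))$.

*Step 3: false alarms.* Work on the event that $W$ is regular. Each vertex is then linked to at most $2ds$ others during $W$. Call a vertex set *free* if no two of its members are linked during $W$. In the comparison law of Step 1 the series of a free set are independent. By rotation invariance, the alarms on a star or a matching in a free set are then independent, each with probability $\pi(0)=n^{-y+o(1)}$.

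Fix an integer $k$. A vertex with $k(2ds+1)$ false alarms is the centre of a star of $k$ alarms on a free set. The expected number of such stars is at most $n^{1-k(y-1)+o(1)}$. Since $k$ is arbitrary, the bound $\Delta$ on the row sums follows, even before step 3.

Suppose this bound holds and $Z_0\ge n^{2-y+\eta}$. Each false alarm shares a vertex with, or is joined by a link to, at most $n^{o(1)}$ others. There are then at least $(n^{2-y+\eta}/2)^k$ ordered matchings of $k$ alarms on free sets. The expected number of these is at most $n^{k(2-y)+o(1)}$. By Markov's inequality,
$$Z_0<n^{2-y+\eta}=n^{-\eta}N_0\quad\text{outside a negligible event.}\tag{5}$$

*Step 4: screening.* By (5), a retained window has $Z_0\le2n^{-\eta}Z_1$. The expected number of retained false alarms is thus $o(n^2\pi_*)$. The expected number of discarded true alarms is at most $E\min\{Z_1,N_0\}$. We show that this is also $o(n^2\pi_*)$.

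Under asynchronous turnover $N_0=n^{1-(1+3\eta)\gamma-\eta}$, and (4) suffices.

Under synchronous turnover $N_0=n^{1-r\gamma^2-\eta}$ and $1/x=\gamma(1+\gamma)$. Let $f$ be the largest fraction of $W$ covered by one regime. It takes at most $s$ values, and the value $f$ has probability at most $n^{-fr/x+o(1)}$. Since $(1+\gamma-f)^2\ge\gamma^2+2\gamma(1-f)$, Steps 1 and 2 give
$$E[Z_1\mid\text{regimes}]\le X+n^{o(1)},\qquad X=n^{1-r\gamma^2-2r\gamma(1-f)+o(1)}.$$
Moreover,
$$\min\{X,N_0\}\le X^{(1+\gamma)/2}N_0^{(1-\gamma)/2}=n^{1-r\gamma^2-(1-f)r/x-\eta(1-\gamma)/2+o(1)}.$$
Apply Jensen's inequality given the regimes, sum over $f$ and use (2). This yields
$$E\min\{Z_1,N_0\}\le n^{1-(1+3\eta)\gamma-\eta(1-\gamma)/2+o(1)}+n^{o(1)}=o(n^2\pi_*).$$

By symmetry, all pairs within communities have the same probability of a retained false alarm, and the same probability of a discarded true one. The same holds for pairs between communities. Each of these probabilities is therefore $o(\pi_*)$. ∎

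### Proof of Theorem 1

(i) Let $\bar M=(\mathbf 1\mathbf 1'+\lambda zz')/n$. Concentration of the normalised Laplacian (Oliveira, 2009) gives $\|M_t-\bar M\|\to0$ in probability. As $\|M_t\|\le1$, it follows that $E\|\Sigma_t-(\mathbf I-\beta\bar M)^{-1}\|\to0$, and this expectation does not depend on $t$.

Given the graphs, the $Y_t$ are independent Gaussians with bounded covariances. Bernstein's inequality on a net of the sphere gives $\|\hat\Sigma-T^{-1}\sum_t\Sigma_t\|=O_P(\sqrt{n/T})$.

The two leading eigenvalues of $(\mathbf I-\beta\bar M)^{-1}$ are $1/(1-\beta)$ and $1/(1-\beta\lambda)$, with eigenvectors proportional to $\mathbf 1$ and $z$. The others equal one. By the Davis–Kahan theorem, the normalised rows of the sample eigenvector matrix have total squared distance $o_P(n)$ from the points $(1,z_i)/\sqrt2$, up to an orthogonal transformation. Hence 2-means misclusters $o_P(n)$ vertices, as in the proof of Theorem 2 of BGL.

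(ii) Condition on $z$. Under asynchronous turnover, the probability that a spell longer than a gap meets the sample is negligible. Under synchronous turnover, so is the probability that some gap contains no regime start. Up to a negligible total variation error, the windows are therefore independent and identically distributed. We may also set $B=0$ whenever a row sum exceeds $\Delta$.

Each half contains $m=n^{\gamma+4\eta-o(1)}$ windows, so $mn\pi_*\ge n^\eta$ for large $n$. We have $\|B\|\le\Delta$. Bounding the norm by the row sums gives $\|EB^2\|\le C\Delta n\pi_*$. By the matrix Bernstein inequality (Tropp, 2012) and Lemma 1, with high probability
$$\Big\|\sum B-m\pi_*(\mathbf 1\mathbf 1'+\lambda zz')\Big\|\le C\sqrt{\Delta mn\pi_*\log n}+C\Delta\log n+o(mn\pi_*)=o(mn\pi_*).$$
By Davis–Kahan, $\tilde z$ agrees with $z$ in all but $o(n)$ places, after a global change of sign if needed.

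Given such a $\tilde z$, the $i$-th coordinate in step 5 has mean $mn\pi_*(\lambda z_i+o(1))$. It is a sum of independent terms bounded by $\Delta$, with total variance at most $C\Delta mn\pi_*$. By Bernstein's inequality its sign is wrong with probability at most $\exp(-cn^\eta/\Delta)$. A union bound over $i$ completes the proof. ∎

### Proof of Lemma 2

Put $a=d\,w(I)$, which we may assume positive. Sums over $j$ run over $V^\circ$. Let $\omega$ be the configuration of all spells and $N$ the number of spells in the slot. Let $P_\omega$ be the law of $(Y_t)_{t\in I}$ given $\omega$, with density $f_\omega$. Write $\omega+j$ for $\omega$ with one more spell $(\{i,j\},I)$.

*Step 1: reduction to one added spell.* Let $E'$ average over the slot only, whose means are $\nu_j=\frac an(1+\lambda\theta z_j)$. Put $F=n^{-1}\sum_jz_jf_{\omega+j}/f_\omega$. Bayes' rule and the Mecke formula give
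$$m_I=\frac{\lambda a\,E'[f_\omega F]}{E'f_\omega},\qquad E'f_\omega\ \ge\ E'\big[f_\omega1\{N\ge1\}\big]=E'\sum_j\frac{\nu_jf_{\omega+j}}{N+1}\ \ge\ E'\Big[f_\omega\frac{(1-\lambda)a|F|}{N+1}\Big].$$
Hence $2E'f_\omega\ge E'[f_\omega(1+(1-\lambda)a|F|/(N+1))]$. The Cauchy–Schwarz inequality now gives
$$\mathcal J(I)\le 2E\frac{a^2F^2}{1+(1-\lambda)a|F|/(N+1)}\le C\,E\min\{a^2F^2,\ (N+1)a|F|\}.\tag{6}$$

Let $\mathcal R$ be the event that all dates of $I$ are regular. Since $E[|F|\mid\omega]\le1$, its complement contributes a negligible amount to (6). From now on $\omega\in\mathcal R$, so $N\le2d$.

*Step 2: a reference law.* A new link raises the degree of $i$ whatever its other endpoint is, and we first remove this common effect. Suppress the date, and let $e_v$ denote the coordinate vectors. Put $D_*=D+e_ie_i'$ and $K_*=\mathbf I-\beta D_*^{-1/2}AD_*^{-1/2}$. Let $P_*$ be the product over $t\in I$ of the laws $N(0,K_*^{-1})$, with expectation $E_*$. Define
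$$L_j=\frac{dP_{\omega+j}}{dP_*},\qquad F_*=\frac1n\sum_jz_jL_j,\qquad \Lambda=\frac{dP_*}{dP_\omega}.$$

With $d_v$ the degree of $v$, let
$$\Gamma_v=\beta\Big(1-\sqrt{d_v/(d_v+1)}\Big)(e_ve_v'M+Me_ve_v').$$
Since $\|Me_v\|=O(d^{-1/2})$, we have $\|\Gamma_v\|_F=O(d^{-3/2})$. The precision matrix under $\omega$ is $K_*-\Gamma_i$. Under $\omega+j$ it is $K_*-\Xi_j$. Here $\Xi_j=\Gamma_i$ if $i$ and $j$ are already linked at that date, and otherwise
$$\Xi_j=\frac{\beta\,(e_ie_j'+e_je_i')}{\sqrt{(d_i+1)(d_j+1)}}-\Gamma_j.\tag{7}$$

By Lemma A1, $\|K_*^{-1/2}\Xi_jK_*^{-1/2}\|_F^2\le(2+o(1))\rho^2$ in both cases. Let $\xi$ be a linear form in one $Y_t$ whose coefficient vector has norm at most one. Lemma A2(i) gives
$$E_*\big[L_j^q(1+\xi^2)\big]\le C\mathcal M,\qquad \mathcal M=\exp\{(1+o(1))\,q(q-1)s/\tau_c\}.\tag{8}$$

By Lemma A2(ii), $P_*(\Lambda>2)$ is negligible. Also $E_*F_*^2\le n^C$, by (8) with $q=2$. So $E_*[|F_*|1\{\Lambda>2\}]$ is negligible. As $F=\Lambda F_*$, (6) becomes, up to a negligible term,
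$$\mathcal J(I)\le C\,E\big[1_{\mathcal R}\,E_*\min\{a^2F_*^2,\ d\,a|F_*|\}\big].\tag{9}$$

*Step 3: fluctuations given series $i$.* Let $\mathcal Y=(Y_{it})_{t\in I}$. Put $\ell=n/a$ if $q<2$ and $\ell=\infty$ if $q=2$. Write $F_*=F_0+F_1+F_2$ with $F_0=E_*[F_*\mid\mathcal Y]$. The terms $F_1$ and $F_2$ are
$$\frac1n\sum_jz_j\min\{L_j,\ell\}\qquad\text{and}\qquad\frac1n\sum_jz_j(L_j-\ell)_+,$$
each minus its conditional mean given $\mathcal Y$.

The gradient of $L_j$ in $Y_t$ is $L_j\Xi_jY_t$. Let $\Pi$ delete coordinate $i$. For any numbers $u_j$,
$$\Big\|\Pi\sum_ju_j\Xi_jY_t\Big\|^2\le\frac C{d^2}\sum_ju_j^2\big(Y_{it}^2+Y_{jt}^2+(MY_t)_j^2\big).$$
For the $j$ not linked to $i$, this follows from (7), the orthogonality of the $e_j$ and $\|M\|\le1$. For the at most $2d$ others, it follows from Cauchy–Schwarz and $\|\Pi\Gamma_iY_t\|\le Cd^{-3/2}|Y_{it}|$.

Given $\mathcal Y$, the remaining coordinates are Gaussian with covariance at most $(1-\beta)^{-1}\mathbf I$. The Gaussian Poincaré inequality, the bound $L_j^21\{L_j\le\ell\}\le(n/a)^{2-q}L_j^q$ and (8) give
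$$a^2E_*F_1^2\le C\rho^2s\,a^qn^{1-q}\mathcal M.\tag{10}$$
If $q=2$ then $F_2=0$. Otherwise $(L_j-\ell)_+\le\ell^{1-q}L_j^q$, so
$$d\,a\,E_*|F_2|\le Cd\,a^qn^{1-q}\mathcal M.\tag{11}$$

*Step 4: the conditional mean.* The variance of series $i$ depends slightly on the surroundings of its new neighbour. We show that this effect cancels between the two communities:
$$E\big[1_{\mathcal R}E_*F_0^2\big]\le C\rho^2s/n.\tag{12}$$

Let $1+\delta_j(t)$ be the ratio of the variances of $Y_{it}$ under $P_{\omega+j}$ and $P_*$. The variable $R_j=E_*[L_j\mid\mathcal Y]$ is the likelihood ratio of $\mathcal Y$ alone. A Gaussian integral gives $E_*R_jR_{j'}=\prod_t(1-\delta_j(t)\delta_{j'}(t))^{-1/2}$. The Taylor coefficients of $(1-u)^{-1/2}$ lie in $[0,1]$, and the constant term cancels because $\sum_jz_j=0$. Therefore
$$E_*F_0^2\le\sum_{k\ge1}\ \sum_{t_1,\dots,t_k\in I}\Big(\frac1n\sum_jz_j\prod_{l=1}^k\delta_j(t_l)\Big)^2.\tag{13}$$

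We next approximate $\delta_j$ at a fixed date. Let $g=(D_*-\beta A)^{-1}$. Its entries are non-negative, its row sums are at most $C/d$, and $g_{ii}\ge c/d$. For $j\ne i$ we have $d_jg_{ij}=\beta\sum_vA_{jv}g_{vi}$, so $g_{ij}\le C/d^2$.

If $j$ is not linked to $i$, the new spell adds $e_je_j'-\beta(e_ie_j'+e_je_i')$ to $g^{-1}$. Inverting the $2\times2$ block gives
$$1+\delta_j=\frac{1+g_{jj}-g_{ij}^2/g_{ii}}{1+g_{jj}-2\beta g_{ij}-\beta^2(g_{ii}g_{jj}-g_{ij}^2)}=\Big(1-\frac{\beta^2g_{ii}g_{jj}}{1+g_{jj}}\Big)^{-1}+O(g_{ij}).$$
For the at most $2d$ linked $j$, we have $|\delta_j|\le C\|\Gamma_i\|\le Cd^{-3/2}$.

Let $A^\circ$ and $d^\circ_v$ be the adjacency matrix and the degrees of the graph induced on $V^\circ$. For every $\omega$, regular or not, define
$$g^\circ=\big(\operatorname{diag}(\max\{d_v^\circ,d/2\})-\beta A^\circ\big)^{-1},\qquad \kappa_j=\frac{g^\circ_{jj}}{1+g^\circ_{jj}}.$$
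Always $\|g^\circ\|\le C/d$. On $\mathcal R$, the matrices $g^{-1}$ and $(g^\circ)^{-1}\oplus d\,\mathbf I_2$ differ by a matrix of rank $O(d)$. Their inverses thus differ by $O(1)$ in trace norm, so $\sum_j|g_{jj}-g^\circ_{jj}|\le C$. Set $\delta_j^\circ=\sum_{p\ge1}(\beta^2g_{ii}\kappa_j)^p$. On $\mathcal R$ we obtain
$$|\delta_j|,\ |\delta_j^\circ|\le Cd^{-3/2},\qquad\sum_j|\delta_j-\delta^\circ_j|\le C.\tag{14}$$

For dates $t_1,\dots,t_p\in I$, not necessarily distinct, let $U=n^{-1}\sum_jz_j\prod_l\kappa_j(t_l)$. This depends only on spells within $V^\circ$. A permutation of $V^\circ$ that exchanges the communities preserves their law and reverses the sign of $U$. Hence $EU=0$.

Now resample the spells of one pair in $V^\circ$. This can affect $U$ only if an old or a new spell meets $I$, which has probability at most $4ds/n$. At each date it changes $(g^\circ)^{-1}$ by $O(1)$ in trace norm, and so changes $g^\circ$ by $O(d^{-2})$ in trace norm. Thus $U$ changes by at most $p(C/d)^{p+1}/n$. The Efron–Stein inequality over the pairs gives
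$$EU^2\le(C/d)^{2p}\,\frac s{dn}.$$

The coefficients $\beta^2g_{ii}$ do not depend on $j$ and are at most $C/d$ on $\mathcal R$. Expanding each $\delta^\circ_j$ and using Minkowski's inequality,
$$E\Big[1_{\mathcal R}\Big(\frac1n\sum_jz_j\prod_{l=1}^k\delta^\circ_j(t_l)\Big)^2\Big]\le(C/d^2)^{2k}\frac s{dn}.$$
By (14), replacing $\delta^\circ_j$ with $\delta_j$ changes the average inside the square by at most $Ck(Cd^{-3/2})^{k-1}/n$. There are $s^k$ choices of dates in (13), and $s=o(d^3)$. Summing over $k$ gives
$$E\big[1_{\mathcal R}E_*F_0^2\big]\le C\Big(\frac{s^2}{d^5n}+\frac s{n^2}\Big),$$
which implies (12).

Finally, $\min\{(u+v)^2,d|u+v|\}\le4u^2+2d|v|$ for all $u,v$. Apply this in (9) with $u=a(F_0+F_1)$ and $v=aF_2$. The lemma follows from (10), (11), (12) and $a^2/n\le a^qn^{1-q}$. ∎

### Proof of Theorem 2

Let $s_0=10\tau\log n=n^{o(1)}$. We may assume $\varepsilon<\gamma$. Since extra observations can be ignored, we may also assume $T\ge s_0$.

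Let $h$ be a function of the sample with $|h|\le1$. Differentiating the Poisson likelihood gives
$$\frac{d}{d\theta}Eh=\sum_IE[hS_I]=\sum_IE[h\,m_I],\tag{15}$$
where $I$ ranges over the intervals meeting $\{1,\dots,T\}$. The variable $m_I$ depends only on the observations in $I$ and the spells meeting $I$. If $I$ and $I'$ are disjoint, then $m_I$ and $m_{I'}$ are independent and centred given the spells outside both slots. They are therefore orthogonal.

In case (ii) take $q=2$. In case (i) take $q-1\in(\gamma-\varepsilon,\gamma)$, except under scheduled turnover, where (i) follows from (ii). Let $\mathcal J_s$ be the bound of Lemma 2 for a slot of length $s$ and non-zero weight. For $s>s_0$ we use instead $\mathcal J(I)\le ES_I^2\le Cd\,w(I)$. Since $E\,w(I)\le e^{1-s/\tau}$ and $T\le n$, these long intervals contribute $o(1)$ to the sums below.

*Asynchronous turnover.* Here $(q-1)x<1$. Since $w(I)\le\tau^{-2}e^{1-s/\tau}$, up to a negligible term
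$$\mathcal J_s\le C\big(\rho^2s+d\,1\{q<2\}\big)(d/\tau^2)^q\,n^{1-q}e^{-cs/\tau}.$$
The intervals of length $s$ split into $s$ families, each of at most $T/s+2$ disjoint intervals. By orthogonality within families, (15) is at most
$$\sum_{s\le s_0}\sqrt{3Ts\,\mathcal J_s}+o(1)$$
in absolute value. For $q<2$ this is at most $n^{o(1)}\sqrt{Tn^{1-q}}+o(1)=o(1)$. For $q=2$ it is at most
$$C\rho d\,\sqrt{T/n}\,\sum_{s\ge1}\frac s{\tau^2}e^{-cs/(2\tau)}+o(1)\le C\sqrt{T/n}+o(1)=o(1).$$

*Synchronous turnover.* Here $q(q-1)x<1$. The regimes are disjoint and have weight one. The expected number of regimes of length $s$ meeting the sample is at most $(T+s)\tau^{-2}e^{1-s/\tau}$. After averaging over the regimes, the square of (15) is at most
$$C\,T\,d^q\,n^{1-q}\sum_{s\le s_0}\tau^{-2}\big(\rho^2s+d\,1\{q<2\}\big)e^{-cs/\tau}+o(1).$$
The first term is at most $Tn^{1-q+o(1)}$ for $q<2$ and $CT/n$ for $q=2$. Both are $o(1)$.

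*Scheduled turnover.* There are at most $T/\tau+1$ disjoint slots, and $\tau/\tau_c$ is bounded. The square of (15) is at most $C(T/\tau)\rho^2\tau d^2/n+o(1)=o(1)$.

Move $\theta$ from $z_i$ to $-z_i$, and then move $\theta'$ from $z_{i'}$ to $-z_{i'}$. The second move is bounded in the same way, with the roles of $i$ and $i'$ exchanged. Swapping two opposite labels therefore changes $Eh$ by $o(1)$, uniformly in $h$, $z$, $i$ and $i'$.

Draw a uniform perfect matching between the two communities. Given the matching, the labels of the matched pairs have independent uniform orientations. Suppose $j$ is neither $i$ nor its partner. Condition also on all orientations except that of $i$'s pair, and take $h=\hat z_i\hat z_j$. The swap bound shows that $\hat z_i\hat z_jz_iz_j$ has conditional mean $o(1)$. Summing over $i$ and $j$ gives $E(\hat z'z/n)^2\le2/n+o(1)$. ∎

### Proof of Theorem 3

Condition on $z$, and let $P_\omega$ now denote the law of the whole sample given the spells. By the Mecke formula,
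$$E|\hat{\mathcal E}\cap\mathcal E_t|\le\frac{2d}n\sum_{e}E\sum_{I\ni t}w(I)\,P_{\omega+(e,I)}(e\in\hat{\mathcal E}),$$
where $e$ ranges over all pairs.

Fix $k\ge1$. Since $\sum_{I\ni t}|I|\,E\,w(I)\le2\tau$, the intervals longer than $k\tau$ contribute at most $2nd/k$. Configurations with an irregular date within $k\tau$ of $t$ contribute a negligible amount.

In the remaining cases the added spell changes at most $k\tau=O(d^2)$ precision matrices, each by $O(1/d)$ in Frobenius norm. By Lemma A2(i) and Cauchy–Schwarz,
$$P_{\omega+(e,I)}(e\in\hat{\mathcal E})\le C_k\,P_\omega(e\in\hat{\mathcal E})^{1/2}.$$
Use $\sum_{I\ni t}w(I)=1$ and Cauchy–Schwarz once more. These cases contribute at most $2C_kd\,(E|\hat{\mathcal E}|)^{1/2}=o(nd)$. Letting $k\to\infty$ completes the proof. ∎

## References

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory* 62.

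Barucca, P., Lillo, F., Mazzarisi, P. and Tantari, D. (2017). Detectability thresholds in networks with dynamic link and community structure. Preprint.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brownlees, C., Guðmundsson, G. S. and Lugosi, G. (2022). Community detection in partial correlation network models. *Journal of Business & Economic Statistics* 40.

Castro, R. M. and Tánczos, E. (2019). Are there needles in a moving haystack? Adaptive sensing for detection of dynamically evolving signals. *Bernoulli* 25.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Ghasemian, A., Zhang, P., Clauset, A., Moore, C. and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X* 6.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

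Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Roddenberry, T. M., Schaub, M. T., Wai, H.-T. and Segarra, S. (2020). Exact blind community detection from signals on multiple graphs. arXiv:2001.10944.

Schaub, M. T., Segarra, S. and Wai, H.-T. (2019). Spectral partitioning of time-varying networks with unobserved edges. arXiv:1904.11930.

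Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
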